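# Lazy or Immediate Excitation in Linear Quadratic Adaptive Control with Unknown Model Order: sharp local regret constants and the role of colour

Claude

*Autonomous unpublished manuscript*

**Abstract**

Colin, Hjalmarsson and Bombois proved that a semidefinite approximation of the regret in linear quadratic adaptive control is minimized by exciting the system immediately or not at all. We prove an asymptotic version of this alternative for the true regret and among all causal policies, and we determine the optimal excitation spectrum. The state is measured, the noise is Gaussian and the horizon $T$ is known. The plant is a freely parametrized multi-input ARX system in a shrinking neighbourhood of a known state model. For finite order and a suitably scaled Gaussian prior, we obtain the exact $\sqrt T$ constant of the Bayes regret and a necessary and sufficient condition for lazy exploration. For the worst-case regret, we obtain the exact constant at every order, including infinite order with exponentially decaying coefficients. With $n$ states, not knowing the order costs at most a factor $\sqrt n$, and this is sharp. White exploration can lose an arbitrarily large factor, already with one state.

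*Key words:* Regret minimization, adaptive control, linear quadratic regulator, experiment design, unmodelled dynamics

## 1 Introduction

An adaptive linear quadratic (LQ) controller has to learn the plant from closed-loop data. Under a fixed feedback, some changes of the plant leave no trace in these data although they change the optimal controller. The input must therefore be perturbed, and this has a cost. The regret adds this cost to that of using an inexact model.

The growth rate of the regret with the horizon $T$ is well understood. Up to logarithmic factors, the rate $\sqrt T$ is reached by optimism [1] and by certainty equivalence with white excitation [15], and it cannot be improved [18,21]. Liu [14] characterizes the structured state models for which a faster local rate is possible. Wang and Janson [20] compute the exact asymptotic regret of one algorithm with white excitation. Wagenmaker, Simchowitz and Jamieson [19] optimize the input for the quality of the final controller, under a power budget.

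Experiment design addresses the constant in front of the rate. Building on [7], Colin, Hjalmarsson and Bombois [4] approximate the regret by a semidefinite program (SDP) in the spectra of the excitation. Their main theorem says that its solution is *immediate* (only the first interval is excited) or *lazy* (no interval is), and gives a sufficient condition for the lazy case; see also [3]. The SDP assumes stationarity and efficient estimates, and it freezes the future controllers. The theorem therefore gives no bound on the regret of an actual policy.

Gradina [8] recently proved sharp constants and an exact threshold for not probing, valid among all policies. His repeated-decision model has no state dynamics, so the question of the spectrum does not arise. Thresholds for not learning are studied in continuous time in [11]. None of these works decides whether a coloured excitation, as advocated in [4], can reduce the leading term of the true regret.

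We answer this question locally and asymptotically, for Gaussian noise, a measured state and a known horizon. The plant may differ from a known nominal state model through $m$ additional lags, where $0\le m\le\infty$. Section 3 defines this class and Section 4 gives the scheme. Section 5 contains four results.

- Theorem 1 gives the first-order effect of unmodelled dynamics on the LQ controller.
- Theorem 2 is the lazy/immediate theorem for the true Bayes regret, for finite $m$ and the prior of Assumption 1. The design criterion, evaluated at the periodogram of any policy, bounds the regret of that policy from below. The condition for lazy exploration is necessary and sufficient.
- Theorem 3 gives the exact local minimax constant for every $m\le\infty$, and the exact constant among white policies.
- Theorem 4 compares these constants. It also shows that, for $m=\infty$, there is a rational optimal spectrum whose denominator is given by the nominal closed-loop poles.

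For $m=0$, white noise is optimal. With additional lags it is suboptimal except under an explicit flatness condition, and for $m=\infty$ the loss is unbounded over nominal models. Section 6 works out an example.

Several ingredients are borrowed. Describing the plant through its closed loop with a nominal controller follows [9]. The converse uses a regression form of the splitting of control cost into design variance and squared bias, which is familiar from [13]. The passage from a design problem to an $L^1$ problem is in the spirit of Elfving [6], and the duality argument is classical [5, Ch. 8]. It is known in identification that a suitable coloured input can make the variance of certain estimates insensitive to the model order [16,17]. Our one-state example is an instance of that effect.

## 2 Notations

**Vectors and matrices:** $|\cdot|$ is the Euclidean, Frobenius or Hilbert norm, $\|\cdot\|$ is the operator norm, and $|y|_M^2=\langle y,My\rangle$. A quadratic form is identified with its symmetric matrix. The letters $c,C$ denote positive constants independent of $T$.

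**Spectra:** $\int$ stands for $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$. A *spectrum* is an integrable function $\Phi(\omega)\succeq0$ with $\Phi(-\omega)=\overline{\Phi(\omega)}$. It is *regular* if it is continuous and positive definite. It is *FIR* if it is a trigonometric polynomial, that is, the spectrum of white noise passed through a finite impulse response filter. For a scalar spectrum $\phi$, $\mathcal T_m(\phi)$ is the Toeplitz matrix $(\int\phi\,e^{i(j-k)\omega})_{j,k=0}^m$.

**Probability:** $O_P$ and $o_P$ have their usual meaning. We write $y=\tilde O(b_T)$ if $(\mathbb E|y|^k)^{1/k}\le C_kb_T(\log T)^{C_k}$ for every $k\ge1$, uniformly in the time index and in the plant.

## 3 Context and literature

### 3.1 System and model class

Let $(A_0,B_0)$ be a known controllable nominal model with $n$ states and $d$ inputs. The stage cost is $c_t=|x_t|_Q^2+|u_t|_R^2$ with $Q,R\succ0$. Let $P$ be the positive definite solution of the Riccati equation, and set

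$$\Lambda=R+B_0^\top PB_0,\qquad K_0=\Lambda^{-1}B_0^\top PA_0,\qquad F=A_0-B_0K_0 .$$

We exclude the degenerate case $F=0$. The noise $e_t$ is white, centred and Gaussian, with a known positive definite covariance. We choose state and input coordinates in which this covariance and $\Lambda$ are identity matrices. Let $X$ solve $X=FXF^\top+I$.

With $v_t=u_t+K_0x_t$, the plant is

$$x_{t+1}=Fx_t+B_0v_t+\sum_{j=0}^m\big(G_jx_{t-j}+S_jv_{t-j}\big)+e_t. \tag{1}$$

Here $x_1=0$ and all signals vanish for $t\le0$. Every ARX model with lags $0,\dots,m$ has this form. The case $m=0$ is the fully parametrized state model. The unknown parameter $\theta=(G,S)$, with blocks $\theta_j=[G_j\ S_j]$, belongs to

$$\Theta_T^m=\{\theta:\ |\theta_j|\le T^{-a}\rho^j\text{ for all }j,\quad\theta_j=0\text{ for }j>m\}.$$

The numbers $0<a<1/4$ and $0<\rho<1$ are fixed and known. The limits below do not depend on them.

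To treat all orders together, put $\gamma=\rho^{a/4}$ and

$$\xi_t=\big(x_t,\ (\gamma^jx_{t-j},\gamma^jv_{t-j})_{j\ge1}\big)\in\ell^2,\qquad |\theta|_\gamma^2=\sum_j\gamma^{-2j}|\theta_j|^2 .$$

Let $\xi_t^v$ be the part of $\xi_t$ formed by the past values of $v$. On $\Theta_T^\infty$ we have $|\theta|_\gamma\le CT^{-a}$. Appendix A.1 shows that, on a ball $|\theta|_\gamma\le\epsilon_0$, the plant has an ideal LQ controller $v_t=-\mathbf K_\theta\xi_t$, with optimal average cost $J_\theta$.

### 3.2 Regret minimization and literature

A *policy* $\pi$ specifies, for each $T$, a causal and possibly randomized rule for $u_t$. It may use everything above except $\theta$. Its regret is

$$r_T(\pi,\theta)=\sum_{t=1}^T\mathbb E_\theta c_t-TJ_\theta .$$

By (A.3), subtracting the expected cost of the ideal controller instead, as in [4], changes this by $O(1)$.

In [4] there is one input, and the horizon is cut into intervals of length $N$, each with its own FIR spectrum $\phi_k$. Up to a factor $N$ and an additive constant, the regret is replaced by an expression of the form

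$$\sum_k\Big(\Lambda\!\int\!\phi_k+\operatorname{tr}\Big[\mathcal W\Big(\mathcal M_k+N\sum_{l\le k}\mathcal L_{\phi_l}\Big)^{-1}\Big]\Big).$$

Here $\mathcal W$ is half the Hessian of the cost, $\mathcal M_k$ is the information available without excitation, and $\mathcal L_\phi$ is the information rate of the excitation. Theorem 2 of [4] states that $\phi_k=0$ is optimal after the first interval. The first spectrum also vanishes if $\Lambda$ exceeds the largest eigenvalue of a certain Toeplitz matrix.

## 4 The immediate excitation scheme

### 4.1 Pre-requirements

We consider the worst-case regret over $\Theta_T^m$ and a Bayes regret. The second corresponds to the Gaussian initial estimate of [4].

**Assumption 1 (Bayesian setting only).** The order $m$ is finite. The prior is obtained by conditioning on $\Theta_T^m$ the law $\mu_T$ under which $G$ and $S$ are independent and

$$G\sim\mathcal N(0,\tau_T^{-1}I),\qquad S\sim\mathcal N(0,T^{-1/2}\mathcal I^{-1}).$$

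The matrix $\mathcal I\succ0$ is fixed, $\tau_T/\sqrt T\to\infty$ and $\tau_T/T\to0$.

This scaling mimics an earlier closed-loop record of $\tau_T$ samples with excitation energy of order $\sqrt T$. Note that $\mu_T(\Theta_T^m)\to1$. The prior mean of $r_T(\pi,\theta)$ is denoted by $\bar r_T(\pi)$.

### 4.2 Design criterion

Define $H_j=PF^{j+1}X^{1/2}$, $S(\omega)=\sum_jS_je^{-ij\omega}$ and

$$D(S)=\sum_jS_j^\top PF^{j+1}.$$

We use two quadratic forms in $S$:

$$\mathcal W(S)=|D(S)X^{1/2}|^2=\Big|\sum_jS_j^\top H_j\Big|^2,\qquad \mathcal L_\Phi(S)=\int\operatorname{tr}\big[S(\omega)\Phi(\omega)S(\omega)^*\big].$$

In the Bayesian setting, the criterion for a $d\times d$ spectrum is

$$V(\Phi)=\int\operatorname{tr}\Phi+\operatorname{tr}\big[\mathcal W(\mathcal I+\mathcal L_\Phi)^{-1}\big],\qquad V_*=\inf_\Phi V(\Phi). \tag{2}$$

It is convex and depends only on the autocovariances at lags $0,\dots,m$. For $\mathcal I=0$ and $\Phi=\phi I$ with $\phi$ regular, it becomes

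$$V_m^0(\phi)=d\Big(\int\phi+\kappa_m(\phi)\Big),\qquad \kappa_m(\phi)=\sum_{j,k=0}^m[\mathcal T_m(\phi)^{-1}]_{jk}\operatorname{tr}(H_jH_k^\top). \tag{3}$$

We set $\kappa_\infty=\lim_m\kappa_m$, which exists by Lemma 4.

### 4.3 The two policies

The *lazy policy* is $v_t\equiv0$. The immediate policy is the following.

**Algorithm 1.** *Require:* a regular spectrum $\Phi$, and either $\mathcal I=0$ or the matrix $\mathcal I$ of Assumption 1. Set

$$N=\lceil T^{1/2+a}\rceil,\qquad\sigma^2=\sqrt T/N,\qquad p=\min\{m,\lceil\log T/\log(1/\rho)\rceil\}.$$

- Step 1: for $t\le N$, apply $v_t=\sigma s_t$, where $s$ is a stationary centred Gaussian signal with spectrum $\Phi$, independent of $e$ and $\theta$.
- Step 2: compute the least-squares estimate $\hat\theta=(\hat G,\hat S)$ with lags $0,\dots,p$ from these $N$ transitions. Take $\hat\theta=0$ if it is not unique.
- Step 3: if $\mathcal I\succ0$, replace $\hat S$ by $(\mathcal I+\mathcal L_\Phi)^{-1}\mathcal L_\Phi\hat S$. Then, if $|\hat\theta|_\gamma>\epsilon_0$, replace $\hat\theta$ by $0$.
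- Step 4: for $t>N$, apply $v_t=-\mathbf K_{\hat\theta}\xi_t$.

The excitation lasts $o(T)$ steps and its power tends to zero. The controller is updated once.

## 5 Theoretical results

The coefficients $S_j$ cannot be seen when $v=0$. The first result says that, however many there are, they act on the ideal controller mainly through the static gain $D(S)$. For $m=0$ this derivative is used in [18].

**Theorem 1 (LQ sensitivity identity).** Let $|\theta|_\gamma,|\theta'|_\gamma\le\epsilon_0$ and $\theta'-\theta=(\Delta G,\Delta S)$. For every $\xi$ with first component $x$,

$$\begin{aligned}\big|(\mathbf K_{\theta'}-\mathbf K_\theta)\xi-D(\Delta S)x\big|\le C\big(&|\Delta G|_\gamma|\xi|+|\Delta S|_\gamma|\xi^v|\\&+(|\theta|_\gamma+|\theta'|_\gamma)\,|\theta'-\theta|_\gamma|\xi|\big).\end{aligned}$$

PROOF. See Appendix A. ■

A general policy has no designated excitation signal, so we extract one from its data. Let $T'=T-\lceil T^{1/4}\rceil$. Let $\eta_t$ be the residual of the least-squares regression of $u_t$ on $x_t$ over $1\le t\le T'$, and put $\eta_t=0$ at other times. Its scaled periodogram is

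$$\Phi_T(\omega)=T^{-1/2}\Big(\sum_t\eta_te^{-it\omega}\Big)\Big(\sum_t\eta_te^{-it\omega}\Big)^*.$$

The residual includes the variations of the feedback gain as well as any added noise.

Let $\tilde S\sim\mathcal N(0,\mathcal I^{-1}\mathcal W\mathcal I^{-1})$, and define the $d\times d$ trigonometric polynomial

$$\zeta(\omega)=\mathbb E[\tilde S(\omega)^*\tilde S(\omega)].$$

**Theorem 2 (The lazy/immediate theorem for the true regret).** Under Assumption 1, the following hold as $T\to\infty$.

(a) For every policy and every $M>0$,

$$\liminf\Big(T^{-1/2}\bar r_T(\pi)-\mathbb E\min\{M,V(\Phi_T)\}\Big)\ge0 .$$

(b) $T^{-1/2}\bar r_T$ tends to $V(0)$ for the lazy policy and to $V(\Phi)$ for Algorithm 1.

(c) $T^{-1/2}\inf_\pi\bar r_T(\pi)\to V_*$, and $V_*$ is also the infimum of $V$ over regular FIR spectra. Every policy with $T^{-1/2}\bar r_T\to V_*$ satisfies $V(\Phi_T)\to V_*$ in probability.

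(d) The lazy policy attains $V_*$ if and only if

$$\zeta(\omega)\preceq I\quad\text{for all }\omega. \tag{4}$$

PROOF. See Appendix B. ■

For one input, the test of [4] applied to the criterion (2) reads $\lambda_{\max}(\mathcal T_q(\zeta))<1$, where $q$ is the FIR order. This eigenvalue increases to $\max_\omega\zeta(\omega)$ with $q$. Thus (4) is the limiting form of that test, and it is exact among all policies.

We now remove the prior and allow infinite order. Call an integrable matrix function $\Psi$ *$m$-feasible* if $\int\Psi e^{ij\omega}=H_j$ for all integers $0\le j\le m$. One such function is $H^{(m)}(\omega)=\sum_{j=0}^mH_je^{-ij\omega}$. Set

$$\nu_m=\inf_{\Psi\ m\text{-feasible}}\int|\Psi|,\qquad \nu_m^{\rm w}=\Big(\sum_{j=0}^m|H_j|^2\Big)^{1/2}.$$

Call a policy *white* if, on the nominal plant $\theta=0$, $T^{-1/2}\sum_t\eta_t\eta_{t-j}^\top\to0$ in probability for every $j\ge1$. Nothing is required of it on other plants.

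**Theorem 3 (Local minimax constants for every order).** Let $0\le m\le\infty$ and $T\to\infty$.

(a) The minimax regret satisfies

$$T^{-1/2}\inf_\pi\sup_{\theta\in\Theta_T^m}r_T(\pi,\theta)\longrightarrow2d\,\nu_m .$$

(b) For Algorithm 1 with $\mathcal I=0$ and $\Phi=\phi I$, we have $T^{-1/2}r_T\to V_m^0(\phi)$ uniformly on $\Theta_T^m$. The infimum of $V_m^0$ over regular FIR spectra is $2d\nu_m$.

(c) Every white policy satisfies $\liminf T^{-1/2}\sup_{\Theta_T^m}r_T\ge2d\nu_m^{\rm w}$. Algorithm 1 with $\mathcal I=0$ and $\Phi=\nu_m^{\rm w}I$ is white and attains this bound.

PROOF. See Appendix C. ■

**Theorem 4 (Price of the model order and optimal spectrum).** Let $0\le m\le\infty$.

(a) We have $\nu_0=|H_0|$ and

$$\nu_0\le\nu_m\le\sqrt{\min\{n,m+1\}}\;\nu_0 .$$

For every $n$ and $m$, the factor on the right is the smallest one valid for all nominal models.

(b) We have $\nu_m\le\nu_m^{\rm w}$, with equality if and only if $|H^{(m)}(\omega)|$ is constant. For $n=1$ and $F=f$,

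$$\nu_m^{\rm w}/\nu_m=\Big(\sum_{j=0}^mf^{2j}\Big)^{1/2}.$$

(c) There is a real polynomial $b$ of degree at most $n-1$ such that

$$\phi_*(\omega)=\frac{|b(e^{i\omega})|^2}{|\det(e^{i\omega}I-F)|^2}$$

satisfies $V_\infty^0(\phi_*+\delta)\le2d\nu_\infty+d\delta$ for every $\delta>0$.

PROOF. See Appendix D. ■

The constant $\delta$ only serves to make the spectrum regular.

## 6 Example

Take $A_0=B_0=Q=1$, $R=90$ and unit noise variance. Then $P=10$, $F=f=0.9$ and $X=1/0.19$. Rescaling the input to make $\Lambda=1$ does not change these values. Theorems 3 and 4 give the following coefficients of $\sqrt T$.

| $m$ | 0 | 1 | 3 | $\infty$ |
|---|---|---|---|---|
| Best policy, $2\nu_m$ | 41.3 | 41.3 | 41.3 | 41.3 |
| Best white policy, $2\nu_m^{\rm w}$ | 41.3 | 55.6 | 71.5 | 94.7 |

By Lemma 4 and Part 1 of Appendix D, the spectrum $\nu_0(1-f^2)/|e^{i\omega}-f|^2$ is optimal for every $m$. As $R\to\infty$ we have $f\to1$, so the ratio $(1-f^2)^{-1/2}$ in the last column is unbounded.

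A fixed FIR order does not remove this loss. A spectrum of FIR order $q$ satisfies $\phi\le(q+1)\int\phi$, so (3) gives $V_m^0(\phi)\ge2d\nu_m^{\rm w}/\sqrt{q+1}$.

Colour also affects the decision to explore. For $\mathcal I=\iota I$, one finds $\zeta(\omega)=\iota^{-2}|H^{(m)}(\omega)|^2I$. The lazy policy is thus asymptotically optimal exactly when $\iota\ge\max_\omega|H^{(m)}(\omega)|$. By (B.5), constant spectra stop being useful as soon as $\iota\ge\nu_m^{\rm w}$. With $m=3$ and $36\le\iota\le71$, coloured immediate excitation improves on the constant of the lazy policy and white immediate excitation does not.

## 7 Conclusion and future directions

In the local Gaussian setting considered here, lazy or immediate excitation is optimal to leading order for the true regret and among all policies. Colour cannot improve the leading constant for the fully parametrized state model. It does so in general once additional lags are possible, and it limits the price of an unknown order to a factor $\sqrt n$.

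The results are asymptotic and concern freely parametrized plants near a known state model. The theorem of [4] applies to its SDP at any finite horizon and for any model structure, so it is not a formal special case of ours. Non-asymptotic bounds, measurement noise and an unknown nominal model are left for future work.

## References

[1] Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. In *COLT*, 2011.

[2] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 1955.

[3] K. Colin, H. Hjalmarsson and X. Bombois. Optimal exploration strategies for finite horizon regret minimization in some adaptive control problems. *IFAC-PapersOnLine*, 56(2), 2023.

[4] K. Colin, H. Hjalmarsson and X. Bombois. Finite-time regret minimization for linear quadratic adaptive controllers: an experiment design approach. Preprint.

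[5] P. L. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

[6] G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 23, 1952.

[7] M. Forgione, X. Bombois and P. M. J. Van den Hof. Data-driven model improvement for model-based control. *Automatica*, 52, 2015.

[8] I. Gradina. Information-exploration trade-off under identification: sharp regret constants and probe-variance caps. arXiv:2612.11287, 2026.

[9] F. Hansen, G. Franklin and R. Kosut. Closed-loop identification via the fractional representation: experiment design. In *American Control Conference*, 1989.

[10] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[11] C. Jia. Sharp critical minimax laws and no-learning thresholds in continuous-time adaptive control. arXiv:2609.33154, 2026.

[12] Y. Katznelson. *An Introduction to Harmonic Analysis*. Cambridge University Press, third edition, 2004.

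[13] T. L. Lai and H. Robbins. Adaptive design and stochastic approximation. *Ann. Statist.*, 7(6), 1979.

[14] Z. Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.

[15] H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. In *NeurIPS*, 2019.

[16] J. Mårtensson and H. Hjalmarsson. How to make bias and variance errors insensitive to system and model complexity in identification. *IEEE Trans. Automatic Control*, 56(1), 2011.

[17] C. R. Rojas, H. Hjalmarsson, L. Gerencsér and J. Mårtensson. An adaptive method for consistent estimation of real-valued non-minimum phase zeros in stable LTI systems. *Automatica*, 47, 2011.

[18] M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. In *ICML*, 2020.

[19] A. Wagenmaker, M. Simchowitz and K. Jamieson. Task-optimal exploration in linear dynamical systems. arXiv:2102.05214, 2021.

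[20] F. Wang and L. Janson. Exact asymptotics for linear quadratic adaptive control. *J. Machine Learning Research*, 22(265), 2021.

[21] I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

## A Proof of Theorem 1

### A.1 Preliminaries

Equation (1) reads $\xi_{t+1}=\mathbf A_\theta\xi_t+\mathbf B_\theta v_t+\mathbf Ee_t$, where $\mathbf E$ is the injection into the first component. The operators are affine in $\theta$ and continuous for $|\cdot|_\gamma$. Write the stage cost as $c(\xi,v)$. It is bounded below by a positive multiple of $|x|^2+|v|^2$.

**Lemma 1.** There are $\epsilon_0>0$, $\lambda<1$ and maps $\mathbf P_\theta\succeq0$, $\mathbf K_\theta$, $\Lambda_\theta\succeq I/2$ on $|\theta|_\gamma\le\epsilon_0$, with bounded first and second derivatives, such that

$$c(\xi,v)+|\mathbf A_\theta\xi+\mathbf B_\theta v|^2_{\mathbf P_\theta}=|\xi|^2_{\mathbf P_\theta}+|v+\mathbf K_\theta\xi|^2_{\Lambda_\theta}, \tag{A.1}$$

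$$\|(\mathbf A_\theta-\mathbf B_\theta\mathbf K_{\theta'})^k\|\le C\lambda^k\quad\text{for all }k\ge0\text{ and all }\theta,\theta'\text{ in the ball}. \tag{A.2}$$

At $\theta=0$ we have $|\xi|^2_{\mathbf P_0}=|x|_P^2$, $\mathbf K_0=0$ and $\Lambda_0=I$.

PROOF. At $\theta=0$, (A.1) is the nominal Riccati identity. Near $(0,\mathbf P_0)$, minimizing the left side of (A.1) over $v$ defines a smooth map $\mathcal R(\theta,\mathbf P)$ into the bounded self-adjoint operators. Its derivative in $\mathbf P$ at that point is $Y\mapsto\mathbf A_0^*Y\mathbf A_0$.

The operator $\mathbf A_0$ is block triangular, with diagonal blocks $F$ and $\gamma$ times a shift. Its spectral radius is thus below one. The implicit function theorem in Banach spaces gives a smooth solution of $\mathbf P=\mathcal R(\theta,\mathbf P)$, and completing the square gives (A.1).

Choose $k_0$ with $\|\mathbf A_0^{k_0}\|\le1/4$. By continuity, the $k_0$-th power in (A.2) has norm at most $1/2$ on a small ball, which proves (A.2). Iterating (A.1) with $v=-\mathbf K_\theta\xi$ shows that $\mathbf P_\theta\succeq0$. ■

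Put $J_\theta=\operatorname{tr}(\mathbf E^*\mathbf P_\theta\mathbf E)$ and $w_t=v_t+\mathbf K_\theta\xi_t$. For a policy of finite cost, summing (A.1) gives

$$\sum_{t\le k}\mathbb Ec_t-kJ_\theta=g_k-\mathbb E|\xi_{k+1}|^2_{\mathbf P_\theta},\qquad g_k=\sum_{t\le k}\mathbb E|w_t|^2_{\Lambda_\theta}. \tag{A.3}$$

The next lemma removes the terminal term. It also shows that no policy has average cost below $J_\theta$.

**Lemma 2.** For large $T$, every policy and every $|\theta|_\gamma\le\epsilon_0$ satisfy $\min\{T,g_{T'}\}\le r_T+CT^{1/4}$.

PROOF. We may assume $r_T<T$, so the total expected cost is at most $CT$. Set

$$f_k=\sum_{k<t\le T}\mathbb Ec_t,\qquad b_k=\sum_{t\le k}\gamma^{2(k-t)}\mathbb Ec_t,\qquad\alpha_k=\mathbb E|\xi_{k+1}|^2_{\mathbf P_\theta}.$$

By (A.3), $g_k=r_T+(T-k)J_\theta+\alpha_k-f_k$. Since $g_k$ is nondecreasing, it suffices to find $k\in[T',T-1]$ with $\alpha_k\le1+f_k$.

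Suppose there is none, and let $y_k=1+f_k+\gamma^2b_k$. Since $\alpha_k\le Cb_{k+1}$, we have $y_k\le(C+1)b_{k+1}$ on this range. Hence

$$y_k-y_{k+1}=(1-\gamma^2)b_{k+1}\ge cy_k .$$

This gives $1\le y_T\le(1-c)^{T-T'}CT$, which is false for large $T$. ■

### A.2 Proof of Theorem 1

Differentiate (A.1) at $\theta=0$ in a direction $(0,S)$, and denote derivatives by dots. Along any noise-free trajectory of the nominal plant,

$$2x_{t+1}^\top P\sum_jS_jv_{t-j}+\langle\xi_{t+1},\dot{\mathbf P}\xi_{t+1}\rangle=\langle\xi_t,\dot{\mathbf P}\xi_t\rangle+2v_t^\top\dot{\mathbf K}\xi_t+v_t^\top\dot\Lambda v_t .$$

Start at time $0$ from a state $\xi$ with $\xi^v=0$. Apply $v_0=v$, and $v_t=0$ afterwards. Then $x_{j+1}=F^{j+1}x+F^jB_0v$ and $\xi_t\to0$. Summing over $t\ge0$ gives

$$2\sum_j(F^{j+1}x+F^jB_0v)^\top PS_jv=\langle\xi,\dot{\mathbf P}\xi\rangle+2v^\top\dot{\mathbf K}\xi+v^\top\dot\Lambda v .$$

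The terms linear in $v$ give $\dot{\mathbf K}\xi=D(S)x$.

By linearity, the derivative at $0$ in the direction $(\Delta G,\Delta S)$, applied to a general $\xi$, differs from $D(\Delta S)x$ by at most $C(|\Delta G|_\gamma|\xi|+|\Delta S|_\gamma|\xi^v|)$. The mean value inequality and the bound on the second derivative give the remaining term. ■

## B Proof of Theorem 2

### B.1 Preliminaries

We use two facts about Gaussian vectors.

- If $y$ is a polynomial of degree at most two in jointly Gaussian variables, then $(\mathbb E|y|^k)^{1/k}\le C_k(\mathbb Ey^2)^{1/2}$ [10, Ch. 5].
- If $y$ is a centred Gaussian vector, then $\mathbb P(|y+h|>r)\ge\mathbb P(|y|>r)$ for all $h$ and $r$ [2].

Let $x^\circ_{t+1}=Fx^\circ_t+e_t$ with $x_1^\circ=0$. Then

$$x_{t+1}-x^\circ_{t+1}=F(x_t-x_t^\circ)+B_0v_t+\sum_j(G_jx_{t-j}+S_jv_{t-j}). \tag{B.1}$$

**Lemma 3.** Run Algorithm 1, and let $\mathcal L$ be the restriction of $\mathcal L_\Phi$ to lags $0,\dots,p$. There is a random $Z=(Z_0,\dots,Z_p)$ which, given $\theta$, has mean zero and covariance $\mathcal L^{-1}+o(1)$ in operator norm, uniformly on $\Theta_T^m$. It has the following properties.

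(i) If $\mathcal I=0$ and $m\le\infty$, then $T^{-1/2}r_T=\int\operatorname{tr}\Phi+\mathbb E\mathcal W(Z)+o(1)$ uniformly on $\Theta_T^m$.

(ii) Under Assumption 1, $T^{-1/2}\bar r_T=\int\operatorname{tr}\Phi+\mathbb E\mathcal W(Z')+o(1)$, where

$$Z'=(\mathcal I+\mathcal L)^{-1}(\mathcal LZ-T^{1/4}\mathcal IS).$$

PROOF. In case (i), put $Z'=Z$. In case (ii), we have $p=m$ for large $T$, and $T^{1/4}S$ has bounded prior moments. There we first argue for fixed $\theta$, and include the prior in the expectations from (B.3) on. By (A.2), $\xi_t$ has bounded moments of every order for all $t\le T+1$. Note also that $\sigma\le T^{-a/2}$.

*The Gram matrix.* Let $z_t=((x_{t-j})_{j\le p},(v_{t-j}/\sigma)_{j\le p})$ and $\Gamma=N^{-1}\sum_{t\le N}z_tz_t^\top$. Let $\Gamma_\circ=\operatorname{diag}(\Gamma_x,\Gamma_s)$ consist of the stationary covariances of $p+1$ consecutive values of $x^\circ$ and of $s$. Both signals have regular spectra, so $cI\preceq\Gamma_\circ\preceq CI$ uniformly in $p$. Moreover, $\mathcal L(S)=\operatorname{tr}(S\Gamma_sS^\top)$ for $S=[S_0\cdots S_p]$.

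By (B.1), $x_t-x_t^\circ=\tilde O(T^{-a/2})$ for $t\le N$, and $x^\circ$ is independent of $s$. The initial transient contributes $O((p+1)/N)$ to each entry of $\mathbb E\Gamma$. Hence $\mathbb E\Gamma-\Gamma_\circ=\tilde O(T^{-a/2})$.

By (A.2), the Gaussian vector $(x_t,s_t)_{t\le N}$ has a covariance of bounded operator norm. Each entry of $\Gamma$ therefore has variance $O(1/N)$. Since $p=O(\log T)$, the first Gaussian fact gives

$$\Gamma-\Gamma_\circ=\tilde O(T^{-a/2}).$$

In particular, $\Gamma\succeq\Gamma_\circ/2$ outside an event of probability $O(T^{-k})$ for every $k$.

*The estimate.* Let $\Xi=N^{-1/2}\sum_{t\le N}e_tz_t^\top$. Its rows are centred and uncorrelated, each with covariance $\mathbb E\Gamma$, and $\Xi=\tilde O(1)$. Let $Z$ be the second block of $\Xi\Gamma_\circ^{-1}$. It has the stated mean and covariance.

The omitted lags contribute a term $h_t=\tilde O(1/T)$ to (1). On lags $0,\dots,p$, the estimate of Step 2 satisfies

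$$\sqrt N\,[\hat G-G,\ \sigma(\hat S-S)]=\Big(\Xi+N^{-1/2}\sum_{t\le N}h_tz_t^\top\Big)\Gamma^{-1}. \tag{B.2}$$

We have $\sigma\sqrt N=T^{1/4}$ and $\gamma^{-p}\le CT^{a/4}$, and the omitted part of $\theta$ has $\gamma$-norm $O(T^{-1+a/4})$. On the event $\Gamma\succeq\Gamma_\circ/2$, after the first operation of Step 3, we obtain

$$\begin{gathered}T^{1/4}(\hat S-S)=Z'+\tilde O(T^{-a/2}),\qquad|\hat S-S|_\gamma=\tilde O(T^{-1/4+a/4}),\\ |\hat G-G|_\gamma=\tilde O(T^{-1/4-a/4}),\qquad|\hat\theta|_\gamma=\tilde O(T^{-a/2}).\end{gathered} \tag{B.3}$$

The reset in Step 3 thus has probability $O(T^{-k})$ for every $k$. The final estimate always satisfies $|\hat\theta|_\gamma\le\epsilon_0$. By Hölder's inequality, it satisfies (B.3) without restriction to an event.

*The regret.* By (A.3), the regret is $(1+o(1))\sum_{t\le T}\mathbb E|w_t|^2+O(1)$.

For $t\le N$, we have $\sum\mathbb E|v_t|^2=\sqrt T\int\operatorname{tr}\Phi$, while $\sum\mathbb E|\mathbf K_\theta\xi_t|^2\le CNT^{-2a}=o(\sqrt T)$. This phase contributes $\sqrt T\int\operatorname{tr}\Phi+o(\sqrt T)$.

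By (B.3), $v_t=\tilde O(T^{-a/2})$ in both phases. The same bound follows for $\xi_t^v$ and, by (B.1), for $x_t-x_t^\circ$. For $t>N$, Theorem 1 and (B.3) now give

$$w_t=-D(\hat S-S)x_t^\circ+\tilde O(T^{-1/4-a/4}),\qquad D(\hat S-S)=\tilde O(T^{-1/4}).$$

The vector $x_t^\circ-F^{t-N-1}x_{N+1}^\circ$ is independent of $(\theta,\hat\theta)$. Its covariance tends to $X$ exponentially in $t-N$. Since $N=o(T)$, this phase contributes

$$T\,\mathbb E\mathcal W(\hat S-S)+o(\sqrt T)=\sqrt T\,\mathbb E\mathcal W(Z')+o(\sqrt T).\qquad■$$

### B.2 Proof of Theorem 2

The proof has four parts.

- *Part 1* splits the loss of any policy into the energy of $\eta$ and the error of its regression gain.
- *Part 2* bounds the posterior precision of $S$ in terms of $\Phi_T$.
- *Part 3* combines these bounds to prove (a).
- *Part 4* proves (b), (c) and (d).

In Parts 1 to 3 we draw $\theta$ from the unconditioned Gaussian law $\mu_T$. This changes the bounded expectation in (a) by $o(1)$. It suffices to work along a subsequence on which $\bar r_T=O(\sqrt T)$. For a signal $y$, write $\|y\|_2^2=\sum_{t\le T'}|y_t|^2$.

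**Part 1.** Let $Y=T^{-1/2}\sum_{t\le T'}|w_t|^2_{\Lambda_\theta}$ if $\theta\in\Theta_T^m$, and $Y=0$ otherwise. Lemma 2 and Jensen's inequality give

$$\mathbb E\min\{\sqrt T,Y\}\le T^{-1/2}\bar r_T+o(1). \tag{B.4}$$

Thus $Y=O_P(1)$. The following estimates are made on the event $\theta\in\Theta_T^m$, whose probability tends to one.

We have $\|w\|_2=O_P(T^{1/4})$ and

$$\xi_{t+1}=(\mathbf A_\theta-\mathbf B_\theta\mathbf K_\theta)\xi_t+\mathbf B_\theta w_t+\mathbf Ee_t,$$

so (A.2) gives $\|\xi\|_2=O_P(\sqrt T)$. Under the prior, $S=O_P(T^{-1/4})$ and $G=o_P(T^{-1/4})$. From $v=w-\mathbf K_\theta\xi$ we deduce that $\|v\|_2$ and $\|\xi^v\|_2$ are $O_P(T^{1/4})$. Theorem 1, applied to the pair $(0,\theta)$, gives

$$\|w-v-D(S)x\|_2=o_P(T^{1/4}).$$

By (B.1), $\|x-x^\circ\|_2=O_P(T^{1/4})$. Hence $\hat X=T^{-1}\sum_{t\le T'}x_tx_t^\top\to X$ in probability.

The regressions of $u$ and of $v$ on $x$ have the same residual. Write $\eta_t=v_t+\bar Dx_t$ for $t\le T'$, where $\bar D$ depends only on the data. Since $\sum_t\eta_tx_t^\top=0$,

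$$\|v+D(S)x\|_2^2=\|\eta\|_2^2+T\,|(D(S)-\bar D)\hat X^{1/2}|^2 .$$

Both terms on the right are $O_P(\sqrt T)$. It follows that $\bar D=O_P(T^{-1/4})$ and $Y=Y_1+Y_2+o_P(1)$, where

$$Y_1=\int\operatorname{tr}\Phi_T,\qquad Y_2=\sqrt T\,|(D(S)-\bar D)X^{1/2}|^2 .$$

**Part 2.** Let $\mathcal Y$ be the $\sigma$-field generated by $(x_t,u_t)_{t\le T'}$. The factors that the policy contributes to the likelihood do not depend on $\theta$, and (1) is linear in $\theta$. The posterior given $\mathcal Y$ is therefore Gaussian. The marginal posterior precision of $S$ is the quadratic form

$$\sqrt T\,\mathcal I(S)+\min_G\Big\{\tau_T|G|^2+\sum_{t<T'}\Big|\sum_j(G_jx_{t-j}+S_jv_{t-j})\Big|^2\Big\}.$$

Choose $G_j=S_j\bar D$. The inner sum becomes $\sum_jS_j\eta_{t-j}$. By Parseval's identity, the precision is at most $\sqrt T(\mathcal I+\mathcal L_{\Phi_T}+\delta_TI)$, where

$$\delta_T=\tau_T|\bar D|^2/\sqrt T=O_P(\tau_T/T)=o_P(1).$$

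The posterior covariance $\mathcal C$ of $T^{1/4}S$ thus satisfies $(\mathcal I+\mathcal L_{\Phi_T}+\delta_TI)^{-1}\preceq\mathcal C\preceq\mathcal I^{-1}$. Since $\mathcal I\succ0$,

$$\operatorname{tr}(\mathcal W\mathcal C)\ge\operatorname{tr}[\mathcal W(\mathcal I+\mathcal L_{\Phi_T})^{-1}]-C\min\{1,\delta_T\}.$$

**Part 3.** Fix $M'\ge M$. Given $\mathcal Y$, the variable $Y_2$ is the squared norm of a Gaussian vector whose covariance has trace $\operatorname{tr}(\mathcal W\mathcal C)\le C$. The second Gaussian fact and the inequality $\min\{M',y\}\ge y-y^2/M'$ give

$$\mathbb E[\min\{M',Y_2\}\mid\mathcal Y]\ge\operatorname{tr}(\mathcal W\mathcal C)-C/M' .$$

By (B.4), bounded convergence and Part 2,

$$\begin{aligned}T^{-1/2}\bar r_T&\ge\mathbb E\min\{2M',Y_1+Y_2\}-o(1)\\&\ge\mathbb E\min\{M',Y_1\}+\mathbb E\min\{M',Y_2\}-o(1)\\&\ge\mathbb E\min\{M,V(\Phi_T)\}-C/M'-o(1).\end{aligned}$$

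Letting $T\to\infty$ and then $M'\to\infty$ proves (a).

**Part 4.** In Lemma 3(ii), $\mathbb E[Z\mid\theta]=0$. The second moment matrix of $Z'$ therefore tends to

$$(\mathcal I+\mathcal L)^{-1}(\mathcal L+\mathcal I)(\mathcal I+\mathcal L)^{-1}=(\mathcal I+\mathcal L)^{-1}.$$

This proves (b) for Algorithm 1.

For the lazy policy, $\xi^v=0$. Theorem 1 and (B.1) give $\mathbb E_\theta|w_t-D(S)x_t^\circ|^2\le C(|G|^2+|\theta|^4)$, whose prior mean is $o(T^{-1/2})$. Since $x^\circ$ is independent of $\theta$, (A.3) gives $T^{-1/2}\bar r_T\to\operatorname{tr}(\mathcal W\mathcal I^{-1})=V(0)$.

The criterion $V$ is continuous in finitely many Fourier coefficients of $\Phi$. Taking Fejér means and adding a small multiple of $I$ shows that regular FIR spectra have the same infimum. With (a) and (b), this gives the limit in (c). The last claim of (c) follows from (a) with $M=V_*+1$, because $V(\Phi_T)\ge V_*$.

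Finally,

$$\frac d{dh}V(h\Phi)\Big|_{h=0}=\int\operatorname{tr}\Phi-\operatorname{tr}(\mathcal I^{-1}\mathcal W\mathcal I^{-1}\mathcal L_\Phi)=\int\operatorname{tr}[(I-\zeta)\Phi]. \tag{B.5}$$

By convexity, $V(0)=V_*$ if and only if this is nonnegative for every spectrum $\Phi$. That is the case under (4). If (4) fails, continuity and conjugate symmetry give a unit vector $y$ with $y^*\zeta y>1$ on a subinterval of $(0,\pi)$. Take $\Phi=yy^*$ there, its conjugate on the mirror interval, and zero elsewhere. Then (B.5) is negative. This proves (d). ■

## C Proof of Theorem 3

### C.1 Preliminaries

We use the F. and M. Riesz theorem: a finite complex measure on the circle whose Fourier coefficients vanish on one side is absolutely continuous [5,12].

**Lemma 4.** (i) For finite $m$ and regular $\phi$, $\kappa_m(\phi)$ is the minimum of $\int|\Psi|^2/\phi$ over $m$-feasible $\Psi$. Hence $\kappa_m$ is nondecreasing in $m$, and $\kappa_\infty(\phi)\le\int|\Psi|^2/\phi$ for every $\infty$-feasible $\Psi$.

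(ii) $\nu_m\uparrow\nu_\infty$, and the infimum defining $\nu_\infty$ is attained.

(iii) For $m\le\infty$, $V_m^0(\phi)\ge2d\nu_m$ for all regular $\phi$, and regular FIR spectra approach this bound.

PROOF. (i) Treat each matrix entry separately. The problem is to minimize $\int|\psi|^2/\phi$ subject to $\int\psi e^{ij\omega}=h_j$ for $0\le j\le m$. By orthogonal projection in $L^2(1/\phi)$, the solution is $\psi=\phi\sum_j(\mathcal T_m(\phi)^{-1}h)_je^{-ij\omega}$. Its value is $h^\top\mathcal T_m(\phi)^{-1}h$.

(ii) Clearly $\nu_m$ is nondecreasing and at most $\nu_\infty<\infty$. Near-minimizers for $m\to\infty$ have a weak-$*$ limit point. This is a matrix measure of total variation at most $\lim\nu_m$, with moments $H_j$ for all $j\ge0$. Subtracting $H^{(\infty)}$ and applying the F. and M. Riesz theorem shows that it has a density. This density is $\infty$-feasible.

(iii) For finite $m$, the lower bound follows from (i) and $\phi+|\Psi|^2/\phi\ge2|\Psi|$. For $m=\infty$, use (ii).

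Conversely, take an $m$-feasible $\Psi$ with $\int|\Psi|<\nu_m+\delta$. Replacing $\Psi-H^{(m)}$ by a Fejér mean of high order, we may assume that $\Psi$ is continuous. Averaging with $\overline{\Psi(-\omega)}$, we may assume that $|\Psi|$ is even. Choose an even trigonometric polynomial with $|\Psi|<\phi\le|\Psi|+\delta$. Then (i) gives $V_m^0(\phi)\le d(2\nu_m+3\delta)$. ■

### C.2 Proof of Theorem 3

**Part 1: upper bounds.** For $\Phi=\phi I$, Lemma 3(i) gives

$$T^{-1/2}r_T=d\int\phi+d\kappa_p(\phi)+o(1),$$

because $\operatorname{tr}\mathcal W\le d\sum_j|H_j|^2$ is bounded uniformly in $p$. Either $p=m$ for large $T$, or $m=\infty$ and $p\to\infty$. With Lemma 4(iii), this proves (b) and the upper bound in (a).

**Part 2: all policies.** The sets $\Theta_T^m$ increase with $m$, and both $\nu_m$ and $\nu_m^{\rm w}$ converge to their values at $\infty$. It therefore suffices to prove the lower bounds for finite $m$. Use Assumption 1 with $\mathcal I=\delta I$.

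For an orthogonal $d\times d$ matrix $O$, the isometry $S_j\mapsto S_jO$ preserves $\mathcal W$. Hence $V(O\Phi O^\top)=V(\Phi)$. Average over the signed permutation matrices and use convexity. For continuous $\Phi$ and $\phi=\operatorname{tr}\Phi/d$, this gives

$$V(\Phi)\ge V(\phi I)=V_m^0(\phi+\delta)-d\delta. \tag{C.1}$$

Thus $V_*\ge2d\nu_m-d\delta$. The worst-case regret is at least the Bayes regret, so Theorem 2(c) and $\delta\to0$ prove (a).

**Part 3: white policies.** Keep $\mathcal I=\delta I$. We may work along a subsequence on which $\sup_{\Theta_T^m}r_T=O(\sqrt T)$. By whiteness, there is $\beta_T\to0$ such that the event

$$E_T=\Big\{T^{-1/2}\Big|\sum_t\eta_t\eta_{t-j}^\top\Big|>\beta_T\text{ for some }1\le j\le m\Big\}$$

satisfies $\mathbb P_0(E_T)\to0$. Put $L_T=\min\{T^{1/4},-\log\mathbb P_0(E_T)\}$ and choose $\tau_T=T/\sqrt{L_T}$. This choice satisfies Assumption 1.

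On $\Theta_T^m$, Lemma 2 and (A.2) give

$$\mathbb E_\theta\|w\|_2^2\le C\sqrt T,\qquad\mathbb E_\theta\|\xi\|_2^2\le CT,\qquad\mathbb E_\theta\|v\|_2^2\le C(\sqrt T+T|\theta|^2).$$

The Kullback–Leibler divergence of $\mathbb P_\theta$ from $\mathbb P_0$ on $\mathcal Y$ is therefore

$$\begin{aligned}\mathrm{KL}_\theta&=\tfrac12\sum_{t<T'}\mathbb E_\theta\Big|\sum_j(G_jx_{t-j}+S_jv_{t-j})\Big|^2\\&\le C\big(T|G|^2+\sqrt T|S|^2+T|\theta|^4\big).\end{aligned}$$

Its prior mean is $O(\sqrt{L_T})$. The data processing inequality gives $L_T\,\mathbb P_\theta(E_T)\le\mathrm{KL}_\theta+\log2$. Hence the probability of $E_T$ also tends to zero under the prior.

Outside $E_T$, replacing $\Phi_T$ by the constant spectrum $\int\Phi_T$ changes $\mathcal L_{\Phi_T}$ by $O(\beta_T)$. Since $\mathcal I\succ0$, it changes $V$ by $O(\beta_T)$. For a constant $\phi>0$,

$$V_m^0(\phi)=d\big(\phi+(\nu_m^{\rm w})^2/\phi\big)\ge2d\nu_m^{\rm w},$$

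with equality at $\phi=\nu_m^{\rm w}$. The lower bound in (c) now follows from (C.1), Theorem 2(a) and $\delta\to0$.

**Part 4: attainment by a white policy.** It remains to check that Algorithm 1 is white when $\Phi$ is constant. At $\theta=0$ we have $w=v$, and the proof of Lemma 3 gives

$$\|v+D(\hat S)x-\sigma s\mathbf 1_{t\le N}\|_2=o_P(T^{1/4}).$$

By the Cauchy–Schwarz inequality, the projection of $\sigma s\mathbf 1_{t\le N}$ on the components of $x$ has norm $O_P(T^{1/4}\sqrt{N/T})$. Hence $\|\eta-\sigma s\mathbf 1_{t\le N}\|_2=o_P(T^{1/4})$. Whiteness follows because $N^{-1}\sum_{j<t\le N}s_ts_{t-j}^\top\to0$ in probability for each $j\ge1$. ■

## D Proof of Theorem 4

**Part 1: the inequalities.** Every feasible $\Psi$ satisfies $\int|\Psi|\ge|\int\Psi|=|H_0|$. The constant $H_0$ is $0$-feasible, so $\nu_m\ge\nu_0=|H_0|$.

Put $\tilde F=X^{-1/2}FX^{1/2}$. Then $H_j=H_0\tilde F^j$ and $\tilde F\tilde F^\top=I-X^{-1}\prec I$. Consequently

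$$\nu_m\le\int|H^{(m)}|\le\Big(\int|H^{(m)}|^2\Big)^{1/2}=\nu_m^{\rm w}\le\sqrt{m+1}\,\nu_0. \tag{D.1}$$

Now consider the matrix Poisson kernel

$$\Pi(\omega)=(I-e^{-i\omega}\tilde F)^{-1}(I-\tilde F\tilde F^\top)(I-e^{i\omega}\tilde F^\top)^{-1}\succ0 .$$

It satisfies $\int\Pi e^{ij\omega}=\tilde F^j$ for $j\ge0$, so $H_0\Pi$ is $\infty$-feasible. Since $\Pi^2\preceq(\operatorname{tr}\Pi)\Pi$, the Cauchy–Schwarz inequality gives

$$\nu_\infty\le\int|H_0\Pi|\le\Big(\int\operatorname{tr}\Pi\Big)^{1/2}\Big(\int\operatorname{tr}(H_0\Pi H_0^\top)\Big)^{1/2}=\sqrt n\,\nu_0 .$$

**Part 2: sharpness.** Let $O$ be the cyclic permutation matrix of size $n$. Take $A_0=\alpha O$ with $0<\alpha<1$, $B_0=(\beta,0,\dots,0)^\top$ with $\beta>0$, $Q=I$ and $R=1$. This pair is controllable, and normalizing the input does not change the $H_j$.

As $\beta\to0$, $F\to\alpha O$ and both $P$ and $X$ tend to $I/(1-\alpha^2)$. Thus $H_j\to h\alpha^jO^{j+1}$ with $h=\alpha(1-\alpha^2)^{-3/2}$, and $\nu_0\to h\sqrt n$.

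Let $k=\min\{n,m+1\}$ and $U=\sum_{j<k}O^{j+1}e^{ij\omega}$. These powers of $O$ have disjoint supports, so $|U|=\sqrt{kn}$ everywhere. Integrating $\operatorname{tr}(U^\top\Psi)$ for feasible $\Psi$ gives

$$\sqrt{kn}\,\nu_m\ge\sum_{j<k}\operatorname{tr}\big((O^{j+1})^\top H_j\big)\longrightarrow hn\sum_{j<k}\alpha^j .$$

Hence $\liminf_{\beta\to0}\nu_m/\nu_0\ge k^{-1/2}\sum_{j<k}\alpha^j$. This tends to $\sqrt k$ as $\alpha\to1$, which proves (a).

**Part 3: comparison with white policies.** If $|H^{(m)}|$ is not constant, the second inequality in (D.1) is strict. If it is constant, it equals $\nu_m^{\rm w}$, and every feasible $\Psi$ satisfies

$$(\nu_m^{\rm w})^2=\int\operatorname{tr}\big((H^{(m)})^*\Psi\big)\le\nu_m^{\rm w}\int|\Psi| .$$

So $\nu_m=\nu_m^{\rm w}$ in that case. For $n=1$, (a) gives $\nu_m=\nu_0$, while $H_j=H_0f^j$. This proves (b).

**Part 4: the optimal spectrum.** By Lemma 4(ii), some $\Psi_*$ attains $\nu_\infty$. After symmetrization, $\phi_*=|\Psi_*|$ is even. The function $\Psi_*$ has minimal $L^1$ norm in its coset of the closed subspace

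$$\mathcal S=\Big\{\Psi\in L^1:\ \int\Psi e^{ij\omega}=0\text{ for all }j\ge0\Big\}.$$

By the Hahn–Banach theorem, there is $U$ with $|U|\le1$ almost everywhere such that $\int\operatorname{tr}(U^\top\Psi)$ vanishes on $\mathcal S$ and equals $\int|\Psi_*|$ at $\Psi_*$. This forces $\operatorname{tr}(U^\top\Psi_*)=\phi_*$ almost everywhere.

Let $\chi(z)=\det(zI-F)$. For $j,k\ge0$, the Cayley–Hamilton theorem gives

$$\int\chi(e^{i\omega})e^{i(j+k)\omega}\Psi_*=PF^{j+k+1}\chi(F)X^{1/2}=0 .$$

Thus $\chi(e^{i\omega})e^{ik\omega}\Psi_*\in\mathcal S$. Pairing with $U$ gives $\int\phi_*\chi(e^{i\omega})e^{ik\omega}=0$ for all $k\ge0$.

For $k\ge n$, the function $\overline{\chi(e^{i\omega})}\,e^{ik\omega}$ is a polynomial in $e^{i\omega}$. Hence $\int\phi_*|\chi|^2e^{ik\omega}=0$ for $k\ge n$, and by conjugation for $k\le-n$. So $\phi_*|\chi|^2$ is an even nonnegative trigonometric polynomial of degree at most $n-1$. By Fejér–Riesz factorization, it equals $|b(e^{i\omega})|^2$ for a real polynomial $b$ of degree at most $n-1$.

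Finally, Lemma 4(i) gives

$$V_\infty^0(\phi_*+\delta)\le d\int\Big(\phi_*+\delta+\frac{\phi_*^2}{\phi_*+\delta}\Big)\le2d\nu_\infty+d\delta .\qquad■$$
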